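# Slowing the Index-Bias Need Not Make It Converge: Oscillations and Sharp Limits at a Fixed Averaging Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rate guarantees in a cellular downlink can be enforced by adding a slowly updated *index-bias* to the gradient scheduler. Kumar and Sundaresan analyze this algorithm when both the throughput averaging weight $a$ and the ratio $b/a$ vanish, $b$ being the step-size of the bias. They also propose a small $b$ as a way to obtain accurate Lagrange multipliers when a standard fixes $a$. We study this fixed-window regime for the utility $\sum_i\ln(1+\theta_i)$ and i.i.d. channels.

For every $\eta\in(0,1]$ we construct a three-user cell with the following property. For all small $a$ and **all** $b\le a$, there is an open set of initial states from which the bias oscillates forever, with amplitude at least $ca^{1/2+\eta}$. This is nearly the worst case: when the dual function has quadratic growth, as it does in this cell, the root-mean-square error is $O(\sqrt a)$ as $b\to0$.

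We then describe the possible slow dynamics. In every cell, the mean throughput satisfies the first-order optimality condition for the current bias with slack $(1+O(a))aV/2$, where $V$ bounds the burstiness of the allocated rates. Conversely, for a regular cell without fading, every continuous throughput response with slack at most $(1-2a)aV/2$ is realized to any accuracy, from suitable initial states, by adding best-effort users who leave the multipliers unchanged. With one user per slot, any smooth dynamics on a suitable cube can be approximated after a rescaling of time.

## I. Introduction

A network slice may promise a minimum throughput to some of its user equipments (UEs). The base station must keep these promises while sharing the remaining capacity fairly. The Lagrange multipliers of the promises measure what they cost the cell, so they are natural inputs to pricing and admission control.

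The scheduler of Kumar and Sundaresan [1] estimates these multipliers as it runs. It maintains exponentially weighted moving average (EWMA) throughputs with weight $a$. It also adds a bias to each guaranteed UE's index, and moves that bias by $b$ times the UE's EWMA deficit. The convergence theorem in [1] takes $a\to0$ and $b/a\to0$.

A practical argument made in [1] for the separate step-size concerns a different limit. The averaging window may be prescribed, for example by a standard, and the operator would then reduce $b$ alone to obtain accurate multipliers. We ask how much of the convergence theory extends to that regime.

### A. Related Literature

Gradient scheduling was analyzed through its limiting ordinary differential equation (o.d.e.) in [2], [3], [4]. Rate guarantees were added with token counters in [5], [6], and with the slow index-bias in [1]. These analyses let the averaging weight vanish. A finite-horizon analysis of the index-bias algorithm has been announced in [7].

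For a fixed weight $a$ and no guarantees, Neely [8] bounds the utility loss by $O(a)$. Our Theorem 2 adapts his telescoping argument. Wei and Neely [9] treat constraints using virtual queues. Lamouri, Baudry and Gast [10] study the errors of constant step-size two-time-scale stochastic approximation, and Bolte et al. [11] confine inexact subgradient iterates to a neighbourhood of the critical set. Error bounds of this kind leave open whether the index-bias settles as $b\to0$, and what it does otherwise. Our contribution is the set of constructions that answers these questions.

Bolte, Combettes and Pauwels [12] use nested polygons to make Frank–Wolfe iterates diverge on problems with many minimizers. Our first example also nests scales, but its primal and dual solutions are unique. Its mechanism is the classical relaxation oscillation of an integrator driving a relay with hysteresis. Our realization theorems are modelled on the theory of price adjustment, in particular Scarf's cycles [13] and the Sonnenschein–Mantel–Debreu theorem [14].

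### B. Contributions and Outline

All results are for the utility $\sum_i\ln(1+\theta_i)$ used in the simulations of [1], and for channels that are i.i.d. over slots.

1. Section IV gives a three-UE cell, independent of $a$ and $b$, in which the bias oscillates forever from an open set of initial states. This holds for all $0<b\le a\le a_0$. Reducing $b$ does not remove the oscillation, and it lengthens the periods during which the guarantee is violated (Theorem 1).
2. Section V gives an inequality obeyed by the slow dynamics of every cell (Theorem 2). Up to a factor $1+O(a)$ in its constant, it is the only restriction on continuous responses of regular cells without fading, once best-effort UEs may be added (Theorem 3).
3. Section VI shows that arbitrary smooth dynamics can be approximated, on a suitable cube and over finite horizons, even when only one UE is served per slot (Theorem 4).

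The cells are constructed for the purpose, and we make no claim about the Rayleigh fading examples of [1]. Our results are consistent with the theorem of [1], in which $a\to0$.

## II. System Model, Notation, & Problem Definition

A *cell* is specified by the following data. All norms are Euclidean.

- $M$, $d$: UEs $1,\dots,d$ have rate guarantees, and UEs $d+1,\dots,M$ are best-effort. We assume $1\le d<M$.
- $m$: the vector of guarantees, with $m_i=0$ for $i>d$.
- $S(k)$: the i.i.d. channel state, known to the scheduler in slot $k$. The history before $S(k)$ is revealed is $\mathcal F_k$.
- $\mathcal R_s\subset[0,\hat r]^M$: the rate region in state $s$. It is compact, convex and coordinate convex.
- $\overline{\mathcal R}$: the average rate region.
- $\mathcal N=[0,\nu_{\max}]^d\times\{0\}^{M-d}$: the set of allowed biases.

We often specify $\mathcal R_s$ by a list of rate vectors, called *entries*. The region is then the smallest closed, convex and coordinate convex set containing them.

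With $U(\theta)=\sum_i\ln(1+\theta_i)$, the optimization problem is to maximize $U$ over $\{z\in\overline{\mathcal R}:z\ge m\}$. Its solution is $\theta^*$, and its dual function is
$$f(\nu)=\max_{z\in\overline{\mathcal R}}\,[U(z)+\nu\cdot(z-m)].$$
The maximizer $\theta_\infty(\nu)$ is unique and continuous in $\nu$. The multipliers $\nu^*$ are the minimizers of $f$ over nonnegative biases.

We call a cell *regular* if it meets the following conditions.

**Condition 1.** The channel state space is compact.

**Condition 2.** For every strictly positive $w$, the maximizer of $w\cdot z$ over $\overline{\mathcal R}$ is unique, and hence continuous in $w$.

**Condition 3.** The guarantees are strictly feasible, and all multipliers are smaller than $\nu_{\max}$.

For i.i.d. channels these give Conditions 1–4 of [1] for strictly positive weights, which are the only weights the algorithm uses. In our constructions, for each such $w$, the maximizer over $\mathcal R_s$ is unique for almost every $s$. This implies Condition 2. It also implies that, almost surely, the scheduler never meets a tie.

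## III. Scheduling with a Fixed Averaging Window

### A. The algorithm

Starting from $\theta(0)\in[0,\hat r]^M$ and $\nu(0)\in\mathcal N$, the algorithm of [1] is
$$
\begin{aligned}
r(k)&\in\arg\max_{r\in\mathcal R_{S(k)}}w(k)\cdot r,\qquad w(k)=\nabla U(\theta(k))+\nu(k),\\
\theta(k+1)&=\theta(k)+a\,(r(k)-\theta(k)),\\
\nu(k+1)&=\Pi_{\mathcal N}\big[\nu(k)+b\,(m-\theta(k))\big],
\end{aligned}\tag{1}
$$
where $0<a<1$ and $\Pi_{\mathcal N}$ is the projection onto $\mathcal N$. As $a\to0$ and $b/a\to0$, the bias follows the projected o.d.e. $\dot\nu=m-\theta_\infty(\nu)$. This is the projected gradient flow of the convex function $f$.

### B. Motivation for the constructions

Suppose two symmetric UEs receive $1+h$ and $1-h$ in alternate slots. The UE about to receive more always has the smaller EWMA, and hence the larger weight. The alternating allocation therefore has an index about $ah^2/4$ above that of the equal split, although it yields no extra utility.

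This bonus exists only once the alternation has begun. It gives the scheduler a memory, which does not fade as $b\to0$. We use one bit of such memory in Section IV, and a finite automaton in Section V.

## IV. Persistent Oscillation: A Three UE Example

We build the cell, identify the scheduler's decisions, and follow the trajectory. The outcome is Theorem 1.

### A. The cell

Fix $\eta\in(0,1]$, and put $P=10^{1/\eta}$ and $Q=100P$. Let $0<\mu\le1/(4P^2)$ be sufficiently small in terms of $P$. In this section, constants in $O(\cdot)$ depend only on $P$.

There are three UEs, with $m=(1,0,0)$ and $\nu_{\max}=1$. We write $\nu$ for $\nu_1$. The state $s$ is uniform on $[0,1]$. The entries are $(1,1,1)$ and, for each *level* $n\ge1$, five vectors
$$(1,1,1)+(\rho,\ \beta+jh_n,\ \beta-jh_n),$$
where
$$\delta_n=Q^{-n},\qquad h_n=\sqrt{2\mu}\,100^{-n},\qquad \rho=\mu\delta_np,\qquad \beta=\mu\delta_n^2\Big(q-\frac{(3+j)s}{100}\Big)-\rho,$$
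and $(j,p,q)$ is a row of the table below.

| entry | $j$ | $p$ | $q$ |
|---|---|---|---|
| rest | $0$ | $-P$ | $1-2P$ |
| start | $1$ | $-1$ | $-1$ |
| stop | $-1$ | $-P$ | $-2P$ |
| up | $2$ | $1$ | $-1$ |
| down | $-2$ | $1$ | $-1$ |

All rates lie in $[0,2]$. For a fixed positive $w$, the indices of the entries are affine in $s$ with distinct slopes, so ties occur for only countably many $s$. The up entries make the guarantee strictly feasible.

At $\theta=(1,1,1)$ and $\nu=1/2$ the weights are $(1,\frac12,\frac12)$. Every other entry has a smaller index than $(1,1,1)$, because $\rho+\beta<0$. Hence $\theta^*=(1,1,1)$, and $\nu^*=1/2$ is a multiplier. The Appendix shows that
$$f(\nu)-f(\nu^*)\ge\frac{\mu}{9Q^2}(\nu-\nu^*)^2\qquad(0\le\nu\le1).\tag{2}$$
Thus the multiplier is unique and the cell is regular.

### B. The scheduler's decisions

Given $a$, fix the level $n\ge1$ for which
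$$\gamma:=aP^{2n}\in[12,12P^2).$$
For the current weights define
$$v=\frac{w_1}{w_2+w_3},\qquad \tilde t=\frac{v-1}{\delta_n},\qquad \tilde x=\frac{2}{ah_n}\cdot\frac{w_3-w_2}{w_2+w_3}.$$
Subtract the index of $(1,1,1)$ from every index, and divide by $(w_2+w_3)\mu\delta_n^2$. An entry of level $n+l$ then has the exact *score*
$$Q^{-2l}\Big(q-\frac{(3+j)s}{100}\Big)+Q^{-l}p\,\tilde t-100^{-l}\gamma j\tilde x.\tag{3}$$

Put
$$t_+=-2,\qquad t_-=-2-\frac{\gamma-3}{P+1},\qquad I=\Big[t_--\frac1P,\ t_++\frac1P\Big].$$
Since $P\ge4$ and $12\le\gamma<12P^2$, we have $t_+-t_-\ge7/P$, and
$$\tfrac74\le|t|\le\min\{13P,\ \tfrac\gamma2-1\}\qquad(t\in I).\tag{4}$$

**Lemma 1.** *Let $t\in I$ and $x\in\{-1,0,1\}$, and suppose $|\tilde t-t|$ and $|\tilde x-x|$ are at most $1/(400P^2)$. Then every entry with the largest score is of level $n$, and it is as follows.*

- *If $x=0$, it is rest or start. It is rest if $t\le t_+-\frac1{2P}$, and start if $t\ge t_++\frac1{2P}$.*
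- *If $x=1$, it is down or stop. It is down if $t\ge t_-+\frac1{2P}$, and stop if $t\le t_--\frac1{2P}$.*
- *If $x=-1$, it is up.*

The proof compares the scores (3), and is given in the Appendix.

### C. The trajectory

Let $b\le a$. Introduce coordinates $\bar p,\bar\beta,\bar x,t$ by
$$\theta_1=1+\mu\delta_n\bar p,\qquad \theta_{2,3}=1+\bar\beta\pm ah_n\bar x,\qquad t=\frac{\nu-1/2}{\delta_n}-\frac{b\mu}{a}\,\bar p.$$
As long as level-$n$ entries are used and the projection is inactive, $\bar p$ and $\bar\beta$ are the EWMAs of the chosen $p$ and $\beta$. Moreover,
$$\bar x(k+1)=(1-a)\bar x(k)+j(k),\qquad t(k+1)=t(k)-b\mu\,p(k).\tag{5}$$

Take the initial state in the open set
$$|\bar p|<1,\qquad|\bar\beta|<\mu\delta_n,\qquad|\bar x|<a,\qquad t_-<t<t_+.\tag{6}$$
Let $x(k)=\sum_{l<k}j(l)$. We show by induction that only level-$n$ entries are used, that the projection is inactive, and that
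$$x(k)\in\{-1,0,1\},\qquad t(k)\in I,\qquad|\bar x(k)-x(k)|\le3a.\tag{7}$$
Assume this up to slot $k$.

**Step 1: Lemma 1 applies.** We have $|\bar p|\le P$, $|\bar\beta|\le2P\mu\delta_n$ and $(ah_n)^2=2a\gamma\mu\delta_n^2$. By (4),
$$0.36\le\nu(k)\le\tfrac12-\delta_n,\tag{8}$$
so the next projection is inactive. Direct substitution gives
$$v=\Big(\nu+\frac1{1+\theta_1}\Big)\frac{(2+\bar\beta)^2-(ah_n\bar x)^2}{2(2+\bar\beta)}=\nu+\frac12+O(\mu\delta_n),\qquad\tilde x=\frac{2\bar x}{2+\bar\beta}.$$
Thus $\tilde t=t+O(\mu)$ and $\tilde x=x+O(\mu+a)$. Lemma 1 applies when $\mu$ is small and $a\le a_0(P)$.

In particular, $x(k+1)\in\{-1,0,1\}$. The decisions repeat the following pattern: some rests, a start, some (down, up) pairs, and a stop.

**Step 2: $t$ stays in $I$.** Two slots change $t$ by at most $2\mu P\le\frac1{2P}$. The variable $t$ rises under rest, start and stop. Rest and stop are chosen only when $t<t_++\frac1{2P}$, and a start follows one of them or occurs at time $0$. The variable $t$ falls under down and up. Down is chosen only when $t>t_--\frac1{2P}$, and up follows down. Hence $t(k+1)\in I$.

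**Step 3: the phases are long.** A start requires $t>t_+-\frac1{2P}$, and a stop requires $t<t_-+\frac1{2P}$. Between the two, in either order, $t$ moves by at least $6/P$. By (5), this takes at least $6/(b\mu P^2)\ge24/b$ slots.

**Step 4: $\bar x$ stays near $x$.** By (5),
$$\bar x(k+1)-x(k+1)=(1-a)^{k+1}\bar x(0)-a\sum_{l\le k}(1-a)^{k-l}x(l).$$
The nonzero values of $x(l)$ occur in runs $1,-1,1,\dots$. The weights $(1-a)^{k-l}$ are monotone, so each run contributes at most its largest weight in absolute value. By Step 3, the runs are at least $1/a$ slots apart. The sum is therefore at most $\sum_{i\ge0}e^{-i}<2$ in absolute value. This completes the induction.

**Theorem 1.** *For every $\eta\in(0,1]$ there are a regular three-UE cell, whose dual function has quadratic growth, and constants $a_0,c,C>0$ with the following property. For all $0<b\le a\le a_0$, there is a nonempty open set of initial states, some with $\theta(0)=\theta^*$, from which almost surely:*

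1. *$\nu_1(k)\le\nu_1^*-ca^{1/2+\eta}$ for every $k$;*
2. *in every interval of at least $C/b$ slots, $\max\nu_1-\min\nu_1\ge ca^{1/2+\eta}$;*
3. *every such interval contains at least $1/b$ consecutive slots in which $\theta_1(k)\le m_1-ca^{1/2+\eta}$.*

*Proof.* The choice of $P$ gives $\delta_n=(a/\gamma)^{1/2+\eta}\ge(a/12P^2)^{1/2+\eta}$. So (8) gives the first claim.

Each slot moves $t$ by at least $b\mu$, and $I$ has length at most $13P$. Hence every rising or falling phase ends within $13P/(b\mu)$ slots. By Step 3, the values of $\nu$ at a start and at a stop differ by at least $(6/P-2\mu P)\delta_n\ge5\delta_n/P$. This gives the second claim.

From a stop to the next start, $p=-P$ for at least $24/b$ slots. Since $\bar p\le1$ always, after the first $\lceil1/a\rceil$ of these slots we have $\bar p\le-P+(P+1)/e\le-1$. Then $\theta_1\le1-\mu\delta_n$, which gives the third claim. ∎

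## V. Main Result on the Slow Dynamics

Define the *slack*, also known as the Frank–Wolfe gap, by
$$G(y,\nu)=\max_{z\in\overline{\mathcal R}}\,(\nabla U(y)+\nu)\cdot(z-y).$$
For $y\in\overline{\mathcal R}$, it vanishes exactly when $y=\theta_\infty(\nu)$. For each $z$, the expression being maximized is convex in $y$, because
$$\nabla U(y)\cdot(z-y)=\sum_i\Big(\frac{1+z_i}{1+y_i}-1\Big).$$

Define the *burstiness* of slot $k$ by
$$B(k)=\sum_iu_i(k)^2,\qquad u_i(k)=\frac{r_i(k)-\theta_i(k)}{1+\theta_i(k)}.$$
It never exceeds $M\hat r^2$. We show that, when $B(k)\le V$, the largest sustainable slack is $(1+O(a))\,aV/2$.

### A. A bound obeyed by every cell

Suppose $B(k)\le V$ for all $k$, and put
$$\varepsilon=\frac{aV}{2(1-a)}.$$
In this subsection, $C$ denotes constants depending only on $M$, $\hat r$ and $\nu_{\max}$.

We have $U(\theta(l+1))-U(\theta(l))=\sum_i\ln(1+au_i(l))$, with $u_i(l)>-1$. Also, $\ln(1+x)\ge x-\frac{x^2}{2(1-a)}$ for $x\ge-a$. Hence
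$$\nabla U(\theta(l))\cdot(r(l)-\theta(l))\le\varepsilon+\frac{U(\theta(l+1))-U(\theta(l))}{a}.$$
The channel is i.i.d., so $\mathbb E[w(l)\cdot r(l)\mid\mathcal F_l]\ge w(l)\cdot z$ for every $z\in\overline{\mathcal R}$. Therefore
$$w(l)\cdot(z-\theta(l))\le\varepsilon+\frac1a\,\mathbb E\big[U(\theta(l+1))-U(\theta(l))+\nu(l)\cdot(\theta(l+1)-\theta(l))\,\big|\,\mathcal F_l\big].\tag{9}$$

**Theorem 2.** *Consider a regular cell and a run with $B(k)\le V$ almost surely for all $k$.*

*(a) For all $k\ge0$ and $n\ge1$, the mean throughput $\bar y=\frac1n\sum_{l=k}^{k+n-1}\mathbb E[\theta(l)\mid\mathcal F_k]$ is within $C/(an)$ of $\overline{\mathcal R}$, and*
$$G(\bar y,\nu(k))\le\frac{aV}{2(1-a)}+C\Big(\frac1{an}+bn\Big).$$

*(b) We have*
$$\limsup_{n\to\infty}\frac1n\sum_{l<n}\mathbb E\Big[f(\nu(l))-f(\nu^*)+\frac{|\theta(l)-\theta^*|^2}{2(1+\hat r)^2}\Big]\le\frac{aV}{2(1-a)}+\frac{Cb}{a}.$$

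*Proof.* (a) Over any block, $\sum_l(r(l)-\theta(l))$ telescopes to a vector of norm at most $C/a$. Conditional means of $r(l)$ lie in $\overline{\mathcal R}$, so the distance bound follows.

In (9), replace $\nu(l)$ by $\nu(k)$. This costs at most $Cbn$, since $|\theta(l+1)-\theta(l)|\le Ca$. Now condition on $\mathcal F_k$ and average over the block. The right side telescopes, and Jensen's inequality applies on the left. Maximizing over $z$ proves (a).

(b) Take $z=\theta_\infty(\nu(l))$ in (9). By concavity, the left side is at least
$$f(\nu(l))-U(\theta(l))-\nu(l)\cdot(\theta(l)-m).$$
By summation by parts, the long-run mean of the right side is at most $\varepsilon+Cb/a$.

The projection is nonexpansive, so
$$|\nu(l+1)-\nu^*|^2\le|\nu(l)-\nu^*|^2-2b\,(\nu(l)-\nu^*)\cdot(\theta(l)-m)+Cb^2.$$
Hence the long-run mean of $(\nu(l)-\nu^*)\cdot(\theta(l)-m)$ is at most $Cb$.

Finally, with $w^*=\nabla U(\theta^*)+\nu^*$, strong concavity gives
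$$U(\theta)+\nu^*\cdot(\theta-m)\le f(\nu^*)+w^*\cdot(\theta-\theta^*)-\frac{|\theta-\theta^*|^2}{2(1+\hat r)^2}.$$
The long-run mean of $w^*\cdot(\theta(l)-\theta^*)$ is nonpositive. This follows from the distance bound in (a), because $\theta^*$ maximizes $w^*\cdot z$ over $\overline{\mathcal R}$. Combining these estimates proves (b). ∎

If $f$ has quadratic growth and $b\le a^2$, part (b) gives long-run root-mean-square errors $O(\sqrt a)$ for both $\nu$ and $\theta$. By Theorem 1, neither exponent can be increased over this class of cells, even if the constant may depend on the cell.

### B. Realizing every response within the bound

Take a regular cell without fading whose region $\mathcal R_0$ has nonempty interior. Call it the *base cell*, and let $G_0$ be its slack. Fix $a<1/2$ and $V>0$. Let $y:\mathcal N\to\mathcal R_0$ be continuous, with
$$G_0(y(\nu),\nu)\le(1-2a)\,aV/2\qquad\text{for all }\nu\in\mathcal N.\tag{10}$$
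We add best-effort UEs, called *helpers*, that make the base UEs receive $y(\nu)$ in place of $\theta_\infty(\nu)$. Write $\theta=(\theta^\circ,\theta^h)$ for the base and helper throughputs.

**Step 1: storing a state in the helpers.** Choose an integer $K\ge2V$ and put $g=\sqrt{V/(2K)}\le\frac12$. Let $\Sigma$ be a finite set, specified in Step 2. For each $\sigma\in\Sigma$ there is a group of $K$ helpers.

Let $H_\sigma$ equal $1+2ag$ on group $\sigma$ and $1$ on all other helpers. Let $\bar h$ be the average of the vectors $H_\sigma$; its coordinates are equal. For $\sigma'\ne\sigma$ put
$$h_{\sigma\sigma'}=H_\sigma+(H_{\sigma'}-H_\sigma)/a.$$
Allocating $h_{\sigma\sigma'}$ moves the helpers' EWMA from $H_\sigma$ to $H_{\sigma'}$. All these vectors have coordinates in $[0,2]$ and the same coordinate sum. They also lie within $2\sqrt V$ of the all-ones vector.

Suppose $\theta^h=H_\sigma$. The weight is $\frac1{2(1+ag)}$ on group $\sigma$ and $\frac12$ on the other helpers. So the helper index of each of these vectors equals a common constant minus
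$$\frac{Kag}{2(1+ag)}\times(\text{the rate of a helper in group }\sigma).$$
That rate is $1-2g(1-a)$ under every $h_{\sigma\sigma'}$. It is at least $1$ under $\bar h$, and under $h_{\tau\tau'}$ for $\tau\ne\sigma$. Thus the moves out of $\sigma$ tie with one another, and lead all the others by at least
$$A=\frac{aV}{2}\cdot\frac{1-a}{1+ag}>(1-2a)\frac{aV}2.\tag{11}$$

Move $y$ slightly towards an interior point of $\mathcal R_0$. After this arbitrarily small change, $y(\mathcal N)$ lies in the interior of $\mathcal R_0$, and $\max_\nu G_0(y(\nu),\nu)<A$.

**Step 2: the entries.** Let $\zeta\in(0,1)$ be small. Constants below do not depend on $\zeta$. Take finite $\zeta$-nets $Z_0\subset\mathcal R_0$ and $Z_1\subset\mathcal N$, and let $\Sigma=Z_0\times Z_1\times\{0,1\}$.

A state $\sigma=(p,c,i)$ records an estimate $p$ of $\theta^\circ$ and an estimate $c$ of $\nu$. Let $p^+\in Z_0$ be nearest to $(1-a)p+ay(c)$. The *successors* of $\sigma$ are the states $(p^+,c',1-i)$ with $c'\in Z_1$.

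Let $e$ be the unit vector of the best-effort base UE $d+1$. Define
$$\psi(p,c')=c'-(1+p_{d+1})\Big(\nabla U(p)\cdot c'+\tfrac12|c'|^2\Big)e.$$
This vector lets the scheduler read the bias, because
$$(\nabla U(p)+\nu)\cdot\psi(p,c')=\tfrac12|\nu|^2-\tfrac12|\nu-c'|^2.\tag{12}$$

The channel state $s$ is uniform on $[0,1]$. The entries are the points of $\mathcal R_0\times\{\bar h\}$ and, for each $\sigma$ and each successor $\sigma'$, the vector
$$\big(y(c)+\zeta\psi(p,c')-s\,\alpha_{\sigma\sigma'}\,e,\ \ h_{\sigma\sigma'}\big).\tag{13}$$
Here the $\alpha_{\sigma\sigma'}$ are distinct numbers in $(0,\zeta^2)$, so ties have probability zero.

For small $\zeta$, the base part of (13) lies in $\mathcal R_0$. Hence
$$\mathcal R_0\times\{\bar h\}\ \subset\ \overline{\mathcal R}\ \subset\ \mathcal R_0\times\Big\{h\ge0:\sum_ih_i\le\sum_i\bar h_i\Big\}.$$
The vector $\bar h$ maximizes the helpers' utility over the last factor. So $f$ changes only by an additive constant, and the base part of $\theta_\infty(\nu)$ is unchanged. The enlarged cell is regular.

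**Step 3: an invariant.** Put $C_0=1+\sup_{\mathcal R_0\times\mathcal N}|\psi|$ and $C_1=C_0+1/a$. For a constant $C_2\ge1$ chosen below, let
$$\omega=C_0\zeta+\sup\{|y(\nu)-y(c)|:|\nu-c|\le C_2\sqrt\zeta\}.$$
Then $\omega\to0$ as $\zeta\to0$. Choose $b_0$ so that, for $b\le b_0$, one slot moves $\nu$ by at most $\zeta$ and $y(\nu)$ by at most $a\omega$.

We claim that the following property persists: for some $\sigma=(p,c,i)$,
$$|\theta^\circ-p|\le C_1\zeta,\quad|\nu-c|\le C_2\sqrt\zeta,\quad|\theta^h-H_\sigma|\le\zeta^2,\quad|\theta^\circ-y(\nu)|\le2\omega.\tag{14}$$

Assume (14). As $\zeta\to0$, the base weights are $\nabla U(y(\nu))+\nu+o(1)$. The base index of an entry leaving $\sigma$ therefore falls short of the maximum over $\mathcal R_0$ by at most $G_0(y(\nu),\nu)+o(1)$. By Step 1, its helper index leads that of every entry not leaving $\sigma$ by at least $A-O(\zeta^2)$. For small $\zeta$, the scheduler must choose an entry leaving $\sigma$.

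By (12) and (14), the indices of these entries equal a common constant plus
$$-\tfrac\zeta2|\nu-c'|^2+O(\zeta^2),$$
where the implied constant does not involve $C_2$. The chosen $c'$ thus satisfies $|\nu-c'|^2=O(\zeta)$. For $C_2$ large enough, this gives the second inequality of (14) in the next slot.

The other three inequalities follow from the EWMA update:

- The first error becomes at most $(1-a)C_1\zeta+aC_0\zeta+\zeta=C_1\zeta$.
- The third error is multiplied by $1-a$.
- The fourth error becomes at most $(1-a)2\omega+a\omega+a\omega=2\omega$.

**Step 4: burstiness.** Under (14), the base UEs contribute $o(1)$ to $B(k)$. The helpers contribute
$$Kg^2\big(1+(1+ag)^{-2}\big)+o(1).$$
Since $2Kg^2=V$, we have $B(k)\le V$ for small $\zeta$.

**Theorem 3.** *Take a regular cell without fading whose rate region has nonempty interior. Let $0<a<1/2$, $V>0$ and $\delta>0$, and let $y:\mathcal N\to\mathcal R_0$ be continuous and satisfy (10). The cell can be enlarged, by finitely many best-effort UEs with peak rates at most $2$, to a regular i.i.d. cell with the following properties.*

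*(a) The multipliers are unchanged, and so is $\theta_\infty(\nu)$ for the original UEs. In particular, the limiting o.d.e. for the bias is unchanged.*

*(b) There is $b_0>0$ such that, for every $\nu(0)$, there is a nonempty open set of $\theta(0)$ from which, for every $b\le b_0$, almost surely*
$$B(k)\le V\quad\text{and}\quad|\theta^\circ(k)-y(\nu(k))|\le\delta\qquad\text{for all }k\ge0.$$

*Proof.* Part (a) is Step 2. Property (14) holds initially if $\theta^\circ(0)$ is close to $y(\nu(0))$, the points $p$ and $c$ are nearest net points, and $\theta^h(0)$ is close to $H_\sigma$. Steps 3 and 4 then give (b), once $\zeta$ and the change to $y$ in Step 1 are small enough. ∎

### C. Consequences

In the enlarged cell, the bias runs a projected Euler scheme for $\dot\nu=m-y(\nu)$. Its drift error is at most $\delta$ in every slot.

*The constant in Theorem 2(a) is sharp up to a factor $1+O(a)$.* Start the helpers exactly at $H_\sigma$. Their mean throughput $\bar y^h$ then has the same coordinate sum as $\bar h$. Using $\bar h$ as the helper part of $z$ gives
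$$G(\bar y,\nu)\ge G_0(\bar y^\circ,\nu)+U(\bar h)-U(\bar y^h)\ge G_0(\bar y^\circ,\nu).$$
Choose $y$ with equality in (10) at $\nu(0)$, and let $n\to\infty$ with $bn\to0$. Since $\delta$ is arbitrary, the constant $\varepsilon$ cannot be lowered below $(1-2a)aV/2$.

*Without a bound on burstiness, every continuous response occurs.* The function $G_0$ is bounded on $\mathcal R_0\times\mathcal N$. So, for any fixed $a<1/2$, every continuous $y$ satisfies (10) once $V$ is large.

*With bounded burstiness, arbitrary dynamics occur at scale $\sqrt{aV}$.* Take
$$\mathcal R_0=\{r\in\mathbb R_+^{d+1}:|r|^2\le4d+1\},\qquad m_i=2\ \ (i\le d),\qquad\nu_{\max}=1.$$
Then $\theta^*=(2,\dots,2,1)$ and $\nu_i^*=2/3$. For $y$ on the sphere, $G_0$ is smooth and nonnegative, and it vanishes at $(\theta^*,\nu^*)$. It is therefore $O(|y-\theta^*|^2+|\nu-\nu^*|^2)$.

Let $F$ be any continuous vector field on $\mathbb R^d$. Suppose $a\le\frac14$ and $aV\le1$, and put $\lambda=c\sqrt{aV}$, with $c$ small in terms of $F$ and $d$. For $|\nu-\nu^*|\le2\lambda$, let $y(\nu)$ be the point of the sphere in $\mathcal R_0$ whose guaranteed coordinates are
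$$m_i-\lambda F_i\big((\nu-\nu^*)/\lambda\big).$$
This satisfies (10). Interpolate it to $\theta_\infty(\nu)$ over $\lambda\le|\nu-\nu^*|\le2\lambda$, which preserves (10) because $G_0$ is convex in $y$. Theorem 3 now places a rescaled copy of $F$, to any accuracy, in the ball of radius $\lambda$ about $\nu^*$.

## VI. One UE per Slot

The constructions above serve several UEs in a slot. The simulations in [1] serve only one, so that $\mathcal R_s$ is generated by one point on each axis. We now obtain prescribed dynamics in this model. The guaranteed rates in this construction are small.

Fix $a$, $d$ and $\hat r$, and let $R=\hat r/2$. For constants $\Gamma$ and $\Delta$ define, on $[0,\Delta]$,
$$\tau(x)=\frac{\Gamma}{1+x}-1,\qquad g(x)=\frac{\ln(aR/\tau(x))}{-\ln(1-a)}.$$
Choose the constants so that $0<\tau<aR$ and $g(\Delta)/g(0)\le1+\frac1{4d}$. The choice $\Gamma=1+aR/2$ with a small $\Delta$ always works. If $\hat r$ is large enough, so does $\Gamma=3$, $\Delta=1$. We identify a bias with its first $d$ coordinates, and put $D=[0,\Delta]^d$.

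**Step 1: encoding the vector field.** Let $F$ be a smooth vector field on $\mathbb R^d$. For a small $\kappa_0>0$ and each $j\le d$, put
$$\phi_j(\nu)=\Big(\frac{g(\Delta)}{g(\nu_j)}-1\Big)-\kappa_0\frac{g(\Delta)}{g(\nu_j)}F_j(\nu).$$
On $D$ we can write $\phi_j(\nu)=\pi_j\{t:t\ge\nu\}$. Here $\pi_j$ is a signed measure on $[0,\Delta+1]^d$ with bounded density and total variation at most $\frac1{2d}$.

For the first term of $\phi_j$, give $t_j$ the density $-(g(\Delta)/g)'$ on $[0,\Delta]$, and make the other coordinates uniform on $[\Delta,\Delta+1]$. The mass is at most $\frac1{4d}$. For the second term, extend it smoothly so that it vanishes near the faces $t_i=\Delta+1$, and take $(-1)^d\partial_1\cdots\partial_d$ of the extension as the density. Its total variation is at most $\frac1{4d}$ for small $\kappa_0$.

Let $\pi_j^+$ and $\pi_j^-$ be the positive and negative parts of $\pi_j$.

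**Step 2: the channel.** For each $j$ add two best-effort UEs, $A_j$ and $A_j'$. Let $p>0$ be small. Let $\xi$ be uniform on $[-1,1]$ and $W$ uniform on $[0,1]$, independently. The channel states are listed below; rates that are not mentioned are zero.

- *Probe $(j,\pm)$*, with $t$ occurring according to the sub-probability measure $\pi_j^\pm$. Each guaranteed UE $i$ has rate $p^4/(1+t_i)$. The UE $A_j'$ (for $+$) or $A_j$ (for $-$) has rate $p^4$.
- *Kick $j$*, with probability $p$. The UE $A_j'$ has rate $R(1-a)^W$, and $A_j$ has $1+p^4\xi$ times that rate.
- *Payout $j$*, with probability $p$. UE $j$ has rate $p$, and $A_j$ has rate $p(\Gamma+p\xi)$.
- *Idle*, with the remaining probability.

Probes record the bias in the helpers' EWMAs, at negligible cost to the guaranteed UEs. A kick amplifies this record. A payout goes to UE $j$ only if $A_j$ has recently won a kick.

Set $m_j=p^3g(\Delta)/2$ and $\kappa=\kappa_0m_j$. Ties have probability zero. The payouts offer UE $j$ a mean rate $p^2>m_j$, so the guarantees are strictly feasible and the multipliers are bounded. The cell is therefore regular for a large enough $\nu_{\max}>\Delta$.

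**Step 3: the drift.** Let $n$ be the least integer with $(1-a)^n\le p^5$. The following lemma is proved in the Appendix.

**Lemma 2.** *As $p\to0$, uniformly over $b\le p$, $k\ge3n$ and histories with $\nu(k-3n)\in D$,*
$$\mathbb E[r_j(k)\mid\mathcal F_{k-3n}]=m_j-\kappa F_j(\nu(k-3n))+o(\kappa).$$

**Theorem 4.** *Fix $a\in(0,1)$, $d\ge1$ and $\hat r>0$, and let $D$ be as above. For every smooth vector field $F$ and all $T,\delta>0$, there are $\kappa>0$ and a regular i.i.d. cell with $3d$ UEs, one UE per slot and rates at most $\hat r$, with the following property. Suppose the solution $\nu^F$ of $\dot\nu=F(\nu)$ from $\nu(0)$ stays in $D$, at distance at least $2\delta$ from its boundary, on $[0,T]$. Then*
$$\lim_{b\to0}\ \mathbb P\Big\{\max_{k\le T/(\kappa b)}|\nu(k)-\nu^F(\kappa bk)|>\delta\Big\}=0,$$
*uniformly over such $\nu(0)$ and over all $\theta(0)$.*

*Proof.* While $\nu$ is in the interior of $D$, the projection is inactive and
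$$\nu_j(k)=\nu_j(0)+b\sum_{l<k}(m_j-r_j(l))+O(b/a).$$
The variables $r(l)-\mathbb E[r(l)\mid\mathcal F_{l-3n}]$ split into $3n+1$ bounded martingale difference sequences. For fixed $p$, Doob's inequality shows that $b$ times their largest partial sum, up to slot $T/(\kappa b)$, is $O(\sqrt b)$ in $L^2$. The first $3n$ slots and the delay of $3n$ slots contribute $O(b)$.

Let $L$ be a Lipschitz constant of $F$ on $D$. By Lemma 2 and Gronwall's inequality, the tracking error up to the exit from the interior of $D$ is at most $e^{LT}(T\epsilon_p+\epsilon_b)$. Here $\epsilon_p\to0$ as $p\to0$, and, for fixed $p$, $\epsilon_b\to0$ in probability as $b\to0$. Choose $p$ with $e^{LT}T\epsilon_p<\delta/2$. An error of at most $\delta$ rules out the exit, and the theorem follows. ∎

## VII. Conclusion

With the averaging window fixed, slowing the index-bias need not make it converge. A single regular three-UE cell oscillates for all small $a$ and all $b\le a$, with an amplitude whose exponent is arbitrarily close to that of the $O(\sqrt a)$ error bound. What remains of the limiting o.d.e. is its optimality condition with slack about $aV/2$. For regular base cells without fading, every continuous response within that slack can be approximated by adding best-effort UEs.

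Theorems 1 and 3 concern open sets of initial states, and Theorem 4 uses fading that is correlated across UEs. We have not determined whether oscillation can occur when the UEs fade independently.

## Appendix

### Proof of Lemma 1

Call the value of (3) at $(\tilde t,\tilde x,s)=(t,x,0)$ the *nominal* score. For $l\ge0$, it differs from the true score by at most
$$0.05+\frac{P+24P^2}{400P^2}<\frac18.$$
So a nominal lead of $\frac14$ decides a comparison. The nominal scores at level $n$ are
$$\text{rest}=1-P(t+2),\qquad\text{start}=-1-t-\gamma x,\qquad\text{stop}=-P(t+2)+\gamma x,$$
$$\text{up}=-1+t-2\gamma x,\qquad\text{down}=-1+t+2\gamma x.$$
We use (4) throughout.

*Case $x=0$.* Stop trails rest by $1$. Up and down trail start by $2|t|$. Finally, $\text{rest}-\text{start}=(P-1)(t_+-t)$, which has absolute value at least $\frac38$ when $|t-t_+|\ge\frac1{2P}$.

*Case $x=1$.* Rest trails stop by $\gamma-1$. Start and up trail down by $2t+3\gamma$ and $4\gamma$, respectively. Finally, $\text{down}-\text{stop}=(P+1)(t-t_-)$, which has absolute value at least $\frac12$ when $|t-t_-|\ge\frac1{2P}$.

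*Case $x=-1$.* Up leads start by $2t+\gamma\ge2$, and leads down by $4\gamma$. It leads rest by $(P+1)(t-t_-)+\gamma-1\ge\gamma-\frac94$. Stop is below rest.

It remains to exclude the other levels. In each case, the best nominal score at level $n$ is at least $|t|-1+\gamma|x|\ge\frac34$. The entry $(1,1,1)$ and the entries with $l\ge1$ have nominal score at most $(|t|+2\gamma|x|)/100$, so they trail by more than $\frac14$.

For $l\le-1$, the true score is at most
$$Q^{-2l}\Big(q+\frac{|p||\tilde t|}{Q}+\frac{200\gamma|\tilde x|}{Q^2}\Big)\le Q^{-2l}\,(q+0.14|p|+0.25).$$
This is negative, since $q\le-|p|\le-1$ in every row of the table. The best true score at level $n$ is positive, so these entries are not chosen. ∎

### Proof of inequality (2)

For $\nu\ne\frac12$, let $n\ge1$ be least with $3\delta_n\le|\nu-\frac12|$. Then $\delta_n\ge|\nu-\frac12|/(3Q)$.

If $\nu<\frac12$, let $z$ be the mean over $s$ of the level-$n$ rest entry. Otherwise, let $z$ be the mean over $s$ of the average of the level-$n$ up and down entries. In both cases $z\in\overline{\mathcal R}$ and $|z-\theta^*|=O(\mu\delta_n)$. Taylor's theorem gives
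$$f(\nu)-f(\nu^*)\ge U(z)-U(\theta^*)+\nu(z_1-1)\ge\mu\delta_n^2\,(q-0.05+3|p|)-O(\mu^2\delta_n^2).$$
For these entries $q+3|p|\ge2$. So the right side is at least $\mu\delta_n^2$ for small $\mu$. ∎

### Proof of Lemma 2

Write $\nu=\nu(k-3n)$, and condition on $\mathcal F_{k-3n}$. Since $n=O(\ln(1/p))$, the bias moves by $o(1)$ up to slot $k$. A guaranteed UE receives at most $p$ per slot. Hence its weight is $1+\nu_i+o(1)$ in slots $k-2n,\dots,k$.

Probes contribute $O(p^4)$ to the mean of $r_j(k)$. UE $j$ wins a payout in slot $k$ exactly when
$$\theta_{A_j}(k)>\tau(\nu_j)+o(1).\tag{15}$$
Outside kicks, $A_j$ receives $O(p)$ per slot. Since $\tau\ge\tau(\Delta)>0$, there is a constant $n_0>g(\Delta)+1$ such that (15) requires a kick $j$ in the preceding $n_0$ slots. The probability of such a kick together with any other kick or payout in $[k-3n,k)$ is $O(p^2n)=o(p)$.

So fix $0\le i<n_0$. Condition on the event that a kick $j$ in slot $l=k-1-i$ is the only kick or payout in $[k-3n,k)$. This event has probability $p(1+o(1))$. Given it, the other slots remain independent, and the probe probabilities are multiplied by $1+o(1)$.

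In slots $k-2n,\dots,l$, the EWMAs of $A_j$ and $A_j'$ are at most $p^4(1+o(1))$. The helper in a probe therefore wins it exactly when $t>\nu+o(1)$ in every coordinate. The densities are bounded, and $l-(k-2n)\ge n$ for small $p$. Hence
$$\mathbb E\,\theta_{A_j'}(l)=p^4\big(\pi_j^+\{t\ge\nu\}+o(1)\big),\qquad\mathbb E\,\theta_{A_j}(l)=p^4\big(\pi_j^-\{t\ge\nu\}+o(1)\big).$$

The UE $A_j$ wins the kick exactly when
$$\xi>\frac{\theta_{A_j}(l)-\theta_{A_j'}(l)}{p^4\,(1+\theta_{A_j'}(l))}.$$
The right side has absolute value at most $1+o(1)$. So $A_j$ wins with probability $\frac12(1+\phi_j(\nu))+o(1)$, independently of $W$.

If $A_j$ loses, then $\theta_{A_j}(k)=o(1)$ and (15) fails. If it wins, then $\theta_{A_j}(k)=aR(1-a)^{W+i}+o(1)$, and (15) becomes $W+i<g(\nu_j)+o(1)$. Summed over $i$, the probabilities of this last event total $g(\nu_j)+o(1)$.

A payout has probability $p$ and rate $p$. Therefore
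$$\mathbb E[r_j(k)\mid\mathcal F_{k-3n}]=\tfrac12p^3g(\nu_j)\,(1+\phi_j(\nu))+o(p^3)=m_j-\kappa F_j(\nu)+o(\kappa).\qquad∎$$

## References

[1] A. Kumar and R. Sundaresan, "Utility optimal scheduling with a slow time-scale index-bias for achieving rate guarantees in cellular networks," arXiv:2408.09182, 2024.

[2] R. Agrawal and V. Subramanian, "Optimality of certain channel aware scheduling policies," *Proc. Allerton Conference*, 2002.

[3] H. J. Kushner and P. A. Whiting, "Convergence of proportional-fair sharing algorithms under general conditions," *IEEE Trans. Wireless Communications*, 2004.

[4] A. L. Stolyar, "On the asymptotic optimality of the gradient scheduling algorithm for multiuser throughput allocation," *Operations Research*, 2005.

[5] M. Andrews, L. Qian and A. Stolyar, "Optimal utility based multi-user throughput allocation subject to throughput constraints," *Proc. IEEE INFOCOM*, 2005.

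[6] S. Mandelli, M. Andrews, S. Borst and S. Klein, "Satisfying network slicing constraints via 5G MAC scheduling," *Proc. IEEE INFOCOM*, 2019.

[7] S. Shiv, "Finite time analysis of gradient scheduling with a slow time-scale index-bias for fair scheduling with rate guarantees in 5G cellular networks," project summary, Centre for Networked Intelligence, IISc, 2025.

[8] M. J. Neely, "Convergence and adaptation for utility optimal opportunistic scheduling," *IEEE/ACM Trans. Networking*, vol. 27, no. 3, pp. 904–917, 2019.

[9] X. Wei and M. J. Neely, "Primal-dual Frank-Wolfe for constrained stochastic programs with convex and non-convex objectives," arXiv:1806.00709, 2018.

[10] D. R. Lamouri, D. Baudry and N. Gast, "The bias of nonlinear two-time-scale stochastic approximation under constant step-sizes," arXiv:2609.20409, 2026.

[11] J. Bolte, T. Le, E. Moulines and E. Pauwels, "Inexact subgradient methods for semialgebraic functions," arXiv:2404.19517, 2024.

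[12] J. Bolte, C. W. Combettes and E. Pauwels, "The iterates of the Frank-Wolfe algorithm may not converge," arXiv:2202.08711, 2022.

[13] H. Scarf, "Some examples of global instability of the competitive equilibrium," *International Economic Review*, 1960.

[14] G. Debreu, "Excess demand functions," *Journal of Mathematical Economics*, 1974.
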